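# A Short Proof of Subspace Optimality for Data-Dependent Sparse Subspace Clustering

Claude

*Autonomous unpublished manuscript*

## 1 INTRODUCTION

This note gives a short, self-contained proof of Theorem 1 of Xin et al. (2017), which concerns the reweighted ℓ₁ form of their DD-SSC algorithm. The theorem says that the updates never lose subspace optimality, and that they attain it for suitably placed points in any identifiable arrangement of subspaces. We need only one exchange argument, elementary linear algebra, and continuity. Equations in the supplementary file of Xin et al. are cited as (S.#).

## 2 COMPARISON WITH EARLIER ARGUMENTS

The only earlier proof that we know of is the original one. It uses limits of regularized inverses, basic feasible solutions of linear programs, and the stability theory of ℓ₁ minimization (Candès et al., 2006). It also appends an identity matrix to the dictionary and tracks orders of magnitude in a cluster radius δ tied to the parameter α. The final comparison (S.18) requires a lower bound on a quantity η⁻(δ), which is not estimated there. None of these ingredients is needed below.

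For the first part, we do not try to bound all the weights in the correct subspace. (They need not stay bounded as α → 0 when the current support does not span that subspace.) We observe instead that the points whose weights do stay bounded already represent the target. This also gives a single threshold α′ for all iterations. For the second part, we exhibit an explicit fixed point of the updates and then perturb it.

Two ideas are borrowed. Lemma 1 is a weighted form of the exact recovery condition of Tropp (2004), and a similar exchange underlies the subspace-sparse recovery theory of Elhamifar and Vidal (2013). Placing the points of each subspace near one direction and taking the exponent q large comes from Xin et al. (2017), following Wu and Wipf (2012).

## 3 TECHNICAL DETAILS OF THE PROOF

Let $\mathcal S_1,\dots,\mathcal S_m\subseteq\mathbb R^d$ be linear subspaces of dimensions $d_k\ge1$. The data matrix $X$ has nonzero columns $x_1,\dots,x_n$, and $C_k$ indexes those drawn from $\mathcal S_k$. When a point $x_i$ with $i\in C_k$ is being represented, coefficients and weights are indexed by $j\ne i$, and $z$ is *feasible* if $x_i=\sum_j z_jx_j$. Starting from $w^{(0)}=\mathbf 1$, the updates (S.1)–(S.2) are

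$$
z^{(t+1)}\in\arg\min_{z\text{ feasible}}\sum_j w_j^{(t)}|z_j|,\qquad w^{(t+1)}=\eta\big(z^{(t+1)}\big),\tag{1}
$$

where, for parameters $\alpha,q>0$,

$$
\eta_j(z)=\big(x_j^\top M^{-1}x_j\big)^q,\qquad M=\alpha I+\sum_l z_l^2\,x_lx_l^\top .\tag{2}
$$

Ties in (1) may be broken arbitrarily.

A feasible $z$ is *subspace optimal* if $z_j=0$ whenever $x_j\notin\mathcal S_k$. The original proof treats $x_j\notin\mathcal S_k$ and $j\notin C_k$ as interchangeable, as they are when no point lies in a second subspace. Part 2 below gives the stricter conclusion, support in $C_k$, in all cases. The only consequence of identifiability that we use is that no two subspaces coincide.

**Theorem 1** *The updates (1) have the following properties.*

1. *For every $X$ and $q>0$ there is an $\alpha'>0$ such that, for all $\alpha\in(0,\alpha']$ and all $i$, a subspace optimal iterate is followed only by subspace optimal iterates.*

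2. *For any pairwise distinct subspaces there is a configuration $X^0$, with $2d_k$ unit vectors spanning each $\mathcal S_k$, such that:*

   *(a) For all $\alpha,q>0$, all $k$ and all $i\in C_k$, every iterate is supported in $C_k$.*

   *(b) There is a $q_0\ge1/2$ such that, for each $q\ge q_0$ and $\alpha\in(0,1]$, the same holds from the second iterate onward for every configuration of unit vectors in the respective subspaces that is close enough to $X^0$.*

Parts 1 and 2(a) already give the original statement. Since $X^0$ has repeated points, we include 2(b) to show that this degeneracy is unnecessary. It supplies an open set of configurations, including ones in general position within each subspace. This open set depends on α, as does the configuration in the original proof.

Write $X_J$ for the submatrix with columns in $J$, and $X_J^\dagger$ for its pseudoinverse.

**Lemma 1** *Let the weights $w_j$ be positive, and let $J$ be a set of indices other than $i$ with $x_i\in\operatorname{range}X_J$. If*

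$$
w_l>\|X_J^\dagger x_l\|_1\,\max_{j\in J}w_j\qquad\text{for all }l\notin J\cup\{i\},\tag{3}
$$

*then every feasible minimizer of $\sum_jw_j|z_j|$ is supported in $J$.*

**Proof:** For feasible $z$, the vector $v=\sum_{l\notin J}z_lx_l=x_i-X_Jz_J$ lies in the range of $X_J$. Hence $z$ stays feasible if we set its entries outside $J$ to zero and add $X_J^\dagger v$ to $z_J$. The change in cost is at most

$$
\sum_{l\notin J}|z_l|\Big(\|X_J^\dagger x_l\|_1\max_{j\in J}w_j-w_l\Big),
$$

which is negative unless $z$ was supported in $J$. ■

**Proof of Theorem 1:**

*Part 1.* Fix $i\in C_k$. Put $v=M^{-1}x_j$ and $h=x_j^\top v>0$. Then $h=v^\top Mv\ge z_j^2h^2$, so

$$
|z_j|^{2q}\,\eta_j(z)\le1.\tag{4}
$$

If $z$ is subspace optimal, then $M$ preserves $\mathcal S_k$ and equals $\alpha I$ on $\mathcal S_k^\perp$, so

$$
\eta_j(z)\ge\big(\operatorname{dist}(x_j,\mathcal S_k)^2/\alpha\big)^q.\tag{5}
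$$

We claim that for all small α and *every* subspace optimal $z$, all minimizers for the weights $\eta(z)$ are subspace optimal. Otherwise there is a sequence of counterexamples $(\alpha,z)$ with $\alpha\to0$. Pass to a subsequence along which each weight either stays bounded or tends to infinity, and let $J$ index the bounded weights.

By (5), $x_j\in\mathcal S_k$ for all $j\in J$. By (4), $z_l\to0$ for all $l\notin J$. Thus $X_Jz_J\to x_i$, and $x_i$ lies in the closed set $\operatorname{range}X_J$. By the definition of $J$, condition (3) eventually holds. Lemma 1 then makes every minimizer subspace optimal, a contradiction.

Part 1 follows by induction on $t$, taking the smallest of the $n$ thresholds as $\alpha'$.

*Part 2(a).* Choose pairwise nonparallel unit vectors $\mu_k\in\mathcal S_k$. This can be done by treating the one-dimensional subspaces first, since they are distinct and every other subspace contains infinitely many lines. Every neighborhood of $\mu_k$ contains a basis of $\mathcal S_k$ made of unit vectors. Choose one such basis for each $k$, and form $X^0$ by listing each basis vector twice. For small enough neighborhoods, the numbers $s_{ij}=1-(x_i^\top x_j)^2$ satisfy

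$$
s_{ij}<s_{il}\qquad\text{whenever }i,j\in C_k,\ l\notin C_k,\tag{6}
$$

because as the neighborhoods shrink, the left side tends to zero and the right side has a positive limit.

Fix $i\in C_k$. Let $i'$ index the other copy of $x_i$, and let $e$ be the coordinate vector at $i'$. Any feasible $z$ has $1=\sum_jz_j\,x_i^\top x_j$, and $|x_i^\top x_j|<1$ for $j\ne i,i'$. Therefore

$$
e\text{ is the only feasible vector with }\|z\|_1\le1.\tag{7}
$$

If $w_{i'}$ is a smallest weight, then any minimizer $u$ satisfies $w_{i'}\|u\|_1\le\sum_jw_j|u_j|\le w_{i'}$, so $u=e$. This applies to $w=\mathbf 1$. It also applies to $w=\eta(e)$, because $M=\alpha I+x_ix_i^\top$ gives

$$
\eta_j(e)=\left(\frac{1-s_{ij}}{1+\alpha}+\frac{s_{ij}}{\alpha}\right)^q=\left(\frac{\alpha+s_{ij}}{\alpha(1+\alpha)}\right)^q,\tag{8}
$$

which is strictly smallest at $j=i'$. Hence every iterate equals $e$.

*Part 2(b).* Let $J=C_k\setminus\{i\}$. For $\alpha\le1$, $j\in J$ and $l\notin C_k$, equations (6) and (8) give

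$$
\frac{\eta_l(e)}{\eta_j(e)}\ge\left(\frac{1+s_{il}}{1+s_{ij}}\right)^q\longrightarrow\infty\qquad(q\to\infty).
$$

So there is a $q_0\ge1/2$, independent of $i$ and $\alpha$, such that $\eta(e)$ satisfies (3) for all $q\ge q_0$. Fix such $q$ and $\alpha$.

Now let each point move on the unit sphere of its subspace. Near $X^0$ the columns of $X_J$ still span $\mathcal S_k$, so $X_J$ has constant rank and $X_J^\dagger$ is continuous. By continuity there are $r>0$ and $K\ge1$ such that, whenever $X$ is within $r$ of $X^0$ and $z$ is within $r$ of $e$, the weights $w=\eta(z)$ satisfy both (3) and

$$
w_{i'}\le w_j\le Kw_{i'}\qquad\text{for all }j.\tag{9}
$$

Let $u$ be a minimizer for any positive weights satisfying (9). Put $y=X_J^\dagger(x_i-x_{i'})$, padded with zeros. Comparing the cost of $u$ with that of the feasible vector $e+y$ gives

$$
\|u\|_1\le1+K\|y\|_1.
$$

As $X\to X^0$ we have $y\to0$. So, however the weights and minimizers are chosen, $u$ stays bounded, and each of its limit points is feasible for $X^0$ with ℓ₁ norm at most 1. By (7), the only limit point is $e$. Consequently, for $X$ close enough to $X^0$, every such $u$ is within $r$ of $e$.

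The initial weights $\mathbf 1$ satisfy (9). By induction, for every $t\ge1$ the iterate $z^{(t)}$ is within $r$ of $e$, and $w^{(t)}$ satisfies (3) and (9). Lemma 1 now shows that $z^{(t+1)}$ is supported in $J\subset C_k$. Intersecting the neighborhoods of $X^0$ over the $n$ choices of $i$ finishes the proof. ■

In part 2(b) the reweighting is essential, since plain ℓ₁ minimization can fail arbitrarily close to $X^0$. For example, take the plane with basis $(1,0,0)$, $(1,1,0)/\sqrt2$ and the two lines spanned by $(0,1,\pm1)/\sqrt2$. These vectors satisfy (6). Keep $x_i=(1,0,0)$ and move its copy to $(\cos\tau,\sin\tau,0)$ for a small $\tau>0$. Every representation of $x_i$ within the plane has ℓ₁ norm at least $(1+\sqrt2\sin\tau)/(\cos\tau-\sin\tau)$. The moved copy and the two lines achieve the smaller value $(1+\sqrt2\sin\tau)/\cos\tau$. The first iterate is therefore not subspace optimal, while by 2(b) all later iterates are.
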